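# The Value of Keeping a Sensor Secret in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows what a sensor measures can plan around it. This article asks how much is gained by hiding that knowledge. We study a single-contest General Lotto game in which the "Breaker" receives one of $k$ signals about the "Attacker's" realized allocation and must meet its budget in expectation after every signal. Díaz-García, Paarporn and Marden solved this game for one threshold known to the Attacker. We let the Breaker draw its sensor secretly. For threshold sensors, we construct an equilibrium for every $k\ge2$ and all budgets from a differential-difference system. We then prove that $k$ secret signals are worth strictly less than $2k$ signals from announced thresholds and, for $k\ge3$, strictly more than $2k-4$. Secrecy is thus worth less than one bit, and its worth tends to one bit as $k$ grows. Finally, thresholds are never the best secret sensors, although their relative loss vanishes as the Attacker's budget advantage grows.

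## I. Introduction

Firms, armies and network operators all spend resources to learn what their rivals are about to do. They also take pains to conceal how they learn it. A bank that publishes the amount at which a transfer triggers an alarm should expect fraudsters to choose their transfers accordingly. The designer of a sensor can therefore improve it in two ways: by making it finer, or by keeping its settings secret. This paper determines the exchange rate between the two in a basic model of competitive resource allocation.

That model is the General Lotto game [2], the relaxation of the Colonel Blotto game in which budgets bind in expectation; see [3] for a recent survey. Work on information in these games has treated uncertain valuations [4], uncertain budgets [5] and voluntary pre-commitments [6]. Brethouwer, van Ginkel and Lindelauf [7] let one player see the opponent's exact allocation with a given probability.

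The closest work is that of Díaz-García, Paarporn and Marden [1]. There, a Breaker learns whether an Attacker's allocation exceeds a threshold $\tau$, and the game is solved for every $\tau$ under the assumption that the Attacker knows it. We ask what happens when the Attacker does not.

A similar distinction appears in the adversarial leakage models of Alon, Emek, Feldman and Tennenholtz [8]. In those models, the leaked predicates are either fixed in advance or chosen after the victim's mixed strategy is known. Their results are bounds over general finite games with binary payoffs. To our knowledge, the game with a secretly chosen sensor has not been solved in any Lotto setting.

We keep the single contest and the per-signal budget constraint of [1], and make three contributions.

- Theorem 2 gives an equilibrium for any number of secret thresholds and any budgets. One uniform random number moves all the thresholds together along a curve.
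- Theorem 3 compares secret and announced thresholds. Secrecy is worth almost, but never quite, a doubling of the number of signals.
- Theorem 4 shows that a secret sensor does strictly better if its cells need not be intervals.

Shifting a grid by a random offset is an old device, used in dithered quantization [9] and online bidding [10]. The work here lies in finding the grid, the responses and the Attacker's strategy that turn it into an equilibrium.

## II. Model

We recall the classic game and then add a sensor that the Attacker cannot see.

### A. The General Lotto Game

An Attacker $A$ and a Breaker $B$ have budgets $X_A,X_B>0$ and compete for one contest of unit value. Let $\mathbb F(X)$ be the set of distributions on $\mathbb R_{\ge0}$ with mean at most $X$. Player $i$ draws an allocation $x_i$ from some $F_i\in\mathbb F(X_i)$. The Breaker's payoff is $\mathbb P[x_B\ge x_A]$, and the Attacker receives the complement.

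**Theorem 1** ([2]). *The Breaker's equilibrium payoff is*

$$U_B^*(X_A,X_B)=\begin{cases}\dfrac{X_B}{2X_A},&X_B<X_A,\\[6pt] 1-\dfrac{X_A}{2X_B},&X_B\ge X_A.\end{cases}\tag{1}$$

### B. General Lotto Games with Secret Sensors

A *$k$-signal plan* consists of a Borel partition of $\mathbb R_{\ge0}$ into cells indexed by $s=0,\dots,k-1$, and a *response* $F_{B|s}\in\mathbb F(X_B)$ for each cell. It is a *threshold plan* if the cells are $[0,\tau_1],(\tau_1,\tau_2],\dots,(\tau_{k-1},\infty)$. Play proceeds as follows.

1. The Attacker chooses $F_A\in\mathbb F(X_A)$. Simultaneously, the Breaker privately draws a plan from a distribution of its choice.
2. An allocation $x_A\sim F_A$ is drawn, and the Breaker learns the index $s$ of its cell.
3. The Breaker draws $x_B\sim F_{B|s}$.

The budget constraint thus applies to every signal of every realized plan. Noisy sensors with $k$ outputs are covered, since they are mixtures of partitions.

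We identify a response with its survival function $G(x)=\mathbb P[x_B\ge x]$. The *win function* $w(x)$ of a Breaker strategy is its probability of winning against the allocation $x$. The strategy's *guarantee* is $\inf_{F\in\mathbb F(X_A)}\int w\,dF$. We compare the suprema of the guarantee over three classes of strategies:

- $P_k$, over single threshold plans;
- $S_k$, over random threshold plans;
- $\widehat S_k$, over all random plans.

The quantity $P_k$ is the best payoff from $k-1$ announced thresholds. In particular, $P_2$ is the payoff of [1] maximized over $\tau$.

## III. Results

Payoffs depend on the budgets only through their ratio, so we measure allocations in units of $X_B$. The equilibrium is built from a curve of two-point responses of mean one.

**Definition 1.** Let $k\ge2$ and $\lambda>0$. A *$\lambda$-profile* is a pair of absolutely continuous functions $y,b$ on $[0,k]$, with $y(0)=b(0)=1$ and $0\le y<1<b$ on $(0,k]$, that satisfy the following conditions. Put

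$$q(t)=\frac{1-y(t)}{b(t)-y(t)}\quad(0<t\le k),\qquad q(t)=0\quad(t>k).$$

For some $t_0\in(0,1]$ we have $y=0$ on $[t_0,k]$, and almost everywhere

$$\lambda b'(t)=q(t)-q(t+1)\ \text{ on }(0,k),\qquad \lambda y'(t)=q(t)-1\ \text{ on }(0,t_0).\tag{2}$$

We write $L=b(k)$ and $h(\lambda)=\lambda L$. The response $G_t$ allocates $b(t)$ with probability $q(t)$ and $y(t)$ otherwise.

**Theorem 2.** *Let $k\ge2$. There is a unique $\lambda_k$ that admits a profile with $h(\lambda_k)=1$, and each $\lambda\in(0,\lambda_k]$ admits exactly one profile. For all budgets, the game with $k-1$ secret thresholds has an equilibrium, and the Breaker's payoff is*

$$S_k=\max_{0<\lambda\le\lambda_k}\Big\{h(\lambda)-\lambda\frac{X_A}{X_B}\Big\}.\tag{3}$$

*If $X_A\le X_B$, then $S_k=1-\lambda_kX_A/X_B$.*

*The following Breaker strategy is optimal. Take the profile of a maximizer in (3) and draw $\xi$ uniformly from $(0,1)$. Use the thresholds $b(\xi),b(\xi+1),\dots,b(\xi+k-2)$, and answer signal $s$ with $G_{\xi+s}$.*

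The Attacker's equilibrium strategy is given in Section V. The next result prices secrecy in terms of both budget and signals.

**Theorem 3.** *For every $k\ge2$ and all budgets,*

$$U_B^*\Big(X_A,\big(1+\cos\tfrac{\pi}{k}\big)X_B\Big)<S_k\le\widehat S_k<U_B^*\Big(X_A,\big(1+\cos\tfrac{2\pi}{2k+3}\big)X_B\Big).$$

*Moreover, $\widehat S_k<P_{2k}$, and $P_{2k-4}<S_k$ whenever $k\ge3$.*

Hence $n+1$ bits from announced thresholds beat any $n$ secret bits, however those bits are computed. The factor of two has a simple intuition. An Attacker who knows the thresholds can sit at the bottom of a cell, so an allocation at the top of that cell overshoots by its full width. Under a secret offset, the average overshoot is about half a cell.

**Theorem 4.** *For every $k\ge2$ and all budgets, $\widehat S_k>S_k$. For fixed $k$, $\widehat S_k/S_k\to1$ as $X_A/X_B\to\infty$.*

## IV. Numerical Examples

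Define the *budget factor* of a payoff $U$ as the number $\mu$ for which $U=U_B^*(X_A,\mu X_B)$. Maximizing the formulas of [1] over $\tau$ shows that one announced threshold has factor $4/3$ at all budgets. For one secret threshold, Theorem 2 gives the following formulas.

**Proposition 1.** *Let $k=2$.*

1. *The number $L=1/\lambda_2$ is the unique root above $1+\sqrt2$ of*
$$\int_m^L v\Big(\frac{v-m}{L-m}\Big)^{\frac m{m-1}}\Big(\frac{v+m-2}{L+m-2}\Big)^{\frac{m-2}{m-1}}dv=1,\qquad m=\sqrt{L^2-2L}.$$
2. *As $X_A/X_B\to\infty$, the budget factor of $S_2$ tends to $r^2/(r^2-1)$. Here $\varphi=(1+\sqrt5)/2$, and $r>\varphi$ solves*
$$(r-\varphi)^{1/\varphi}\,(r+1/\varphi)^{\varphi}=1.$$

The proof is in Appendix E. Numerically, $L\approx2.901$ and $r\approx1.7256$. The factor of one secret threshold is therefore about $1.450$ when $X_A\le X_B$, and it tends to about $1.506$ against a much stronger Attacker.

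For the example $X_A=7$, $X_B=10$ of [1], the payoffs are as follows.

| Information | Breaker's payoff | Budget factor |
|---|---|---|
| None | 0.6500 | 1 |
| Announced threshold $\tau=13$ [1] | 0.7349 | 1.320 |
| Best announced threshold | 0.7375 | 1.333 |
| One secret threshold | 0.7587 | 1.450 |
| Exact observation of $x_A$ | 0.8250 | 2 |

In this example the secret threshold ranges from $10$ to about $16.2$.

For large $k$, Lemma 5 below shows that the factor of $P_k$ falls short of $2$ by $(2\pi^2+o(1))/k^2$. For $S_k$ and $\widehat S_k$ the shortfall is $(\pi^2/2+o(1))/k^2$. In the limit, secrecy removes three quarters of the loss caused by coarse sensing.

## V. Analysis

From now on $X_B=1$. The argument has four steps.

- We construct the profiles and show that they give the Breaker an affine win function.
- We build an Attacker distribution against which no threshold plan beats the Breaker's plans.
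- We choose $\lambda$ to match the Attacker's budget, which proves Theorem 2.
- We bound the affine functions that secret and announced sensors can dominate, which proves Theorem 3.

### A. The Breaker's Strategy

Integrating the first equation of (2) from $t$ to $k$ gives

$$\lambda b(t)+\int_t^{t+1}q(s)\,ds=h,\qquad 0\le t\le k.\tag{4}$$

**Lemma 1.** *Each $\lambda$ admits at most one profile. There is a $\lambda_k$ such that profiles exist for all $\lambda\in(0,\lambda_k]$ and $h(\lambda_k)=1$. On this range, $b$, $y$ and $t_0$ depend continuously on $\lambda$.*

*In every profile, $b$ is strictly increasing, $q$ is nonincreasing, $b(t_0)\le2$, and $q(1)\le h\le\min\{1,2\sqrt\lambda\}$. If $h=1$, then $t_0=1$.*

The proof is in Appendix A.

**Lemma 2.** *For any profile, the strategy of Theorem 2 has $w(x)=h-\lambda x$ on $(0,L]$. Also $w(0)=1$, so $w(x)\ge h-\lambda x$ for all $x\ge0$.*

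*Proof.* Let $x=b(t)$ with $t>0$, and let $j$ be the least integer with $\xi+j\ge t$. Then $\xi+j$ is uniform on $[t,t+1]$. The Breaker wins with probability $q(\xi+j)$, which is zero if $j=k$. The claim follows from (4).

Now let $x=y(t)$ with $0\le t<t_0$. The signal is $0$. The Breaker wins surely if $\xi\le t$, and with probability $q(\xi)$ otherwise. By (2) and (4),

$$w(x)=\int_0^1q+\int_0^t(1-q)=(h-\lambda)+\lambda(1-x).\qquad\blacksquare$$

### B. The Attacker's Strategy

Given a profile, define

$$\sigma(t)=\begin{cases}\exp\Big(-\displaystyle\int_t^1\frac{q(s+1)}{\lambda\,(b(s)-y(s))}\,ds\Big),&0<t\le1,\\[10pt] \dfrac{q(t)}\lambda\displaystyle\int_{t-1}^t\sigma(s)q(s)\,ds,&1<t\le k.\end{cases}\tag{5}$$

The second line is a linear Volterra equation. It has a unique bounded solution, and that solution is positive.

Let $\Omega$ be the atomless measure on $(0,L]$ that places

- mass $\sigma(t)(1-q(t))\,dt/\lambda$ at $y(t)$, for $0<t<t_0$;
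- mass $\sigma(t)q(t)\,dt/\lambda$ at $b(t)$, for $0<t\le k$.

Let $F_\lambda$ be $\Omega$ normalized to a probability, and let $M(\lambda)$ be its mean. The mass from times before $t_0$ has mean $1$, and the rest lies above $1$. Hence $M(\lambda)>1$.

To certify optimality, we charge each cell for the allocations it covers. Set $\psi=q(1)$ on $(0,1]$ and $\psi(b(t))=q(t+1)$. This function is nonincreasing and vanishes above $b(k-1)$. Put $I_t=(0,b(t)]$ for $t\le1$, and $I_t=(b(t-1),b(t)]$ for $t>1$.

**Lemma 3.** *For any profile there is an $\eta>0$ such that every interval $I\subseteq(0,L]$ and every response $G$ satisfy*

$$\int_I(G-\psi)\,d\Omega\le\eta.$$

*Equality holds for $(I_t,G_t)$ at every $t\in(0,k]$.*

The proof is in Appendix B.

### C. Equilibrium with Secret Thresholds

*Proof of Theorem 2.* Summing Lemma 3 over cells shows that every threshold plan satisfies

$$\int w\,d\Omega\le\int\psi\,d\Omega+k\eta.\tag{6}$$

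Each plan used in Theorem 2 attains equality. Indeed, the intervals $I_\xi,\dots,I_{\xi+k-1}$ cover $(0,b(\xi+k-1)]$, and both $w$ and $\psi$ vanish beyond that point. So the Breaker's strategy is a best response to $F_\lambda$. It is also a best response to any mixture of $F_\lambda$ with an atom at $0$, since every plan wins against $0$.

By Lemma 2, $F_\lambda$ is a best response for an Attacker with budget $M(\lambda)$. This gives an equilibrium with payoff $h-\lambda X_A$ when $X_A=M(\lambda)$.

If $h=1$ and $X_A\le M(\lambda)$, let the Attacker play $F_\lambda$ with probability $X_A/M(\lambda)$, and $0$ otherwise. Since $w(0)=h$, this is again an equilibrium, with payoff $1-\lambda X_A$. This case includes every $X_A\le1$. Because the value of the game is unique, only one $\lambda$ can have $h=1$.

It remains to cover $X_A>M(\lambda_k)$. By Lemma 1, (5) and Gronwall's inequality, $\sigma$ is pointwise continuous in $\lambda$ and locally uniformly bounded. So $M$ is continuous, by dominated convergence. The Breaker can always ignore its sensor, so Theorem 1 gives

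$$\frac1{2M(\lambda)}\le h-\lambda M(\lambda)\le2\sqrt\lambda.$$

Thus $M(\lambda)\to\infty$ as $\lambda\to0$, and every $X_A>M(\lambda_k)$ equals some $M(\lambda)$.

Finally, each term in (3) is guaranteed by Lemma 2, and one of them is the equilibrium payoff. $\blacksquare$

### D. Comparison with Announced Thresholds

A strategy *secures* the pair $(h,\lambda)$ if $w(x)\ge h-\lambda x$ for all $x\ge0$. As in the classic game [2], guarantees are governed by such lines.

**Lemma 4.** *A strategy with guarantee $g>0$ secures some $(h,\lambda)$ with $0<h\le1$, $\lambda>0$ and $g\le U_B^*\big(X_A,h^2/(2\lambda)\big)$. Conversely, if a strategy secures $(1,\lambda)$, then some strategy of the same class guarantees $U_B^*\big(X_A,1/(2\lambda)\big)$.*

*Proof.* By (1),

$$U_B^*(X_A,\mu)=\max_{0<c\le1}\Big\{c-\frac{c^2X_A}{2\mu}\Big\}.$$

The guarantee is a convex nonincreasing function of the Attacker's budget, and it lies below $w$. Take a supporting line $h-\lambda x$ at $X_A$. Then $0<h\le1$, and $\lambda>0$ because $w(x)\le1/x$ by Markov's inequality. Choosing $c=h$ gives the first claim.

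For the converse, multiply all cells and allocations by $1/c$, and replace each allocation by $0$ with probability $1-c$. The result meets the budget and secures $(c,c^2\lambda)$. Now optimize over $c$. $\blacksquare$

**Lemma 5.** *Let $V(\theta)=U_B^*(X_A,2\cos^2\theta)$, and let $k\ge2$.*

*(a) $P_K\le V\big(\frac\pi{K+4}\big)$ for $K\ge1$, and $P_K>V\big(\frac\pi{K+17/6}\big)$ for $K\ge4$.*

*(b) $\widehat S_k\le V\big(\frac\pi{2k+17/6}\big)$.*

*(c) $S_k>V\big(\frac\pi{2k}\big)$.*

The proof is in Appendix C. Since $V$ is strictly decreasing on $(0,\pi/2)$, Theorem 3 follows by taking $K=2k$ and $K=2k-4$.

The factor $2$ for exact observation also follows. The bound $w(x)\le1/x$ still holds in that case and forces $h^2\le4\lambda$. The reverse inequality comes from (c) as $k\to\infty$.

### E. Sensors Beyond Thresholds

The extreme offsets $\xi=0$ and $\xi=1$ share the responses $G_1,\dots,G_{k-1}$. The first spends its remaining signal on very small attacks, and the second spends it on very large ones. In equilibrium the two uses are equally profitable. A signal meaning "very small or very large" does better than either, because its low allocation catches the small attacks and its high allocation catches the large ones. Appendix D turns this observation into a proof of Theorem 4.

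## VI. Conclusion

We solved the single-contest General Lotto game with secret thresholds under a per-signal budget constraint. Compared with announced thresholds, secrecy is worth less than one bit of resolution, and exactly one bit in the limit. Two questions remain open. We have bounded $\widehat S_k$ but have not computed it. We have also not determined where $S_k$ falls relative to $P_{2k-3}$, $P_{2k-2}$ and $P_{2k-1}$ in general.

## Appendix

### A. Proof of Lemma 1

Fix $\lambda>0$. We solve backward from a trial value $L$, solve forward from $t=0$, and match the two solutions at $t=1$.

*1) The backward solution.* On $[t_0,k]$ a profile has $q=1/b$. By (4), it then satisfies

$$b(t)=L-\frac1\lambda\int_t^{\min\{t+1,k\}}\frac{ds}{\max\{b(s),1\}}.\tag{7}$$

This Volterra equation has a Lipschitz integrand. Picard iteration from the constant $L$ converges to its unique solution, which is continuous in $(\lambda,L)$. In every iterate, $b$ is nondecreasing in $t$ and $b-L$ is nondecreasing in $L$. Hence $b(1)$ is strictly increasing in $L$, and it equals $1$ at a single value $L_0$.

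On any interval $[t_1,k]$ where $b\ge1$, the solution is strictly increasing. This is clear to the right of $k-1$. It extends leftward one unit at a time, since $q(t)\ge q(j)>q(t+1)$ for $j-1<t<j$ once $b$ is strictly increasing on $[j,k]$.

*2) The forward solution.* Take $L\ge L_0$, and put $q=1/b$ on $[1,k]$. For $t\in[0,1]$, let

$$\Delta(t)=\int_0^t\big(1-q(s+1)\big)\,ds.$$

This function is convex, has $\Delta'(t)>0$ for $t>0$, and is nondecreasing in $L$. In terms of $W(t)=\int_0^t(1-q)$, the profile equations on $[0,1]$ read

$$\lambda(b-1)=\Delta-W,\qquad\lambda(1-y)=\min\{W,\lambda\},\qquad W'=\frac{\Delta-W}{\Delta-W+\min\{W,\lambda\}}.\tag{8}$$

Extend the last right-hand side by $1$ for $W<0$ and by $0$ for $W>\Delta$. It is then bounded, continuous for $t>0$, nonincreasing in $W$ and nondecreasing in $\Delta$.

Carathéodory's theorem gives a solution with $W(0)=0$. The two monotonicity properties make it unique and nondecreasing in $L$. Uniqueness and the Arzelà–Ascoli theorem make it continuous in $(\lambda,L)$. Finally, $0<W<\Delta$ for $t>0$, because $W'=1$ where $W\le0$ and $W'=0<\Delta'$ where $W\ge\Delta$.

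*3) Matching.* The backward solution has $\lambda b(1)=\lambda L-1+\Delta(1)$, and the forward one has $\lambda b(1)=\lambda+\Delta(1)-W(1)$. They agree exactly when

$$\lambda L+W(1)=1+\lambda.\tag{9}$$

The left side is continuous, strictly increasing and unbounded in $L$. At $L_0$ it is less than the right side, because there the backward value of $b(1)$ is $1$ and the forward value exceeds $1$. So (9) has a unique root $L>L_0$, which is continuous in $\lambda$.

Put $h=\lambda L$. The glued functions form a profile exactly when $W(1)\ge\lambda$, that is, when $h\le1$. In that case $t_0$ solves $W(t_0)=\lambda$. It is continuous in $\lambda$ because $W$ is strictly increasing, and it equals $1$ if $h=1$.

For every $\lambda$, the glued functions satisfy (4) and $q\le1/b$. If $L\ge2$, apply (4) at the last $t$ with $b(t)=L/2$. This gives $h/2\le2/L$, so $h\le2\sqrt\lambda$. If $L<2$ and $\lambda\le1$, the same bound is immediate. We also have $h>\lambda$ for every $\lambda$. Therefore $h=1$ has a smallest root $\lambda_k\in[1/4,1)$, and $h\le1$ on $(0,\lambda_k]$.

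*4) Monotonicity.* Step 1 covers $[t_0,k]$. On $(0,t_0]$ we have $q=W/\Delta$ and $W'=1-W/\Delta$.

Fix $t\le t_0$ and put $d=\Delta'(t)$. At any point of $(0,t]$ where $W<\Delta/(1+d)$, we would have $W'>d/(1+d)\ge\Delta'/(1+d)$. Both functions start at $0$, so there is no such point. Hence

$$q(t)\ge\frac1{1+\Delta'(t)}=\frac1{2-q(t+1)}>\max\Big\{q(t+1),\frac12\Big\}.$$

It follows that $b'>0$, that $q'=\big(1-q(1+\Delta')\big)/\Delta\le0$, and that $b(t_0)=1/q(t_0)\le2$. Finally, (4) at $t=0$ gives $h\ge\int_0^1q\ge q(1)$. $\blacksquare$

### B. Proof of Lemma 3

Write $\Omega(x)=\Omega((0,x])$ and $\Phi(x)=\int_{(0,x]}\psi\,d\Omega$.

*1) Supporting lines.* For $0<t\le1$, put

$$\Lambda_t(x)=\Omega(y(t))+\sigma(t)\big(x-y(t)\big).$$

For $t<t_0$, the density of $\Omega$ at $y(t)$ is $\sigma(t)$. Since $\sigma$ increases on $(0,1]$ and $y$ decreases, $\Omega$ is concave on $[0,1]$. For $t\le t_0$ the line $\Lambda_t$ is tangent to it. For $t\ge t_0$ we have $\Lambda_t(x)=\sigma(t)x\ge\sigma(t_0)x$. In both cases $\Lambda_t\ge\Omega$ on $[0,1]$.

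By (2) and (5),

$$\frac d{dt}\Lambda_t(b(t))=\sigma'(b-y)+\sigma b'=\frac{\sigma q}\lambda=\frac d{dt}\Omega(b(t)).$$

Both quantities tend to $\Omega(1)$ as $t\to0$. Therefore $\Lambda_t(b(t))=\Omega(b(t))$.

*2) Equality.* Let $\eta(t)=\int_{I_t}(G_t-\psi)\,d\Omega$. For $t\le1$, the response $G_t$ has mean one and is supported where $\Omega=\Lambda_t$. Thus $\eta(t)=\Lambda_t(1)-\Phi(b(t))$, and

$$\eta'(t)=\sigma'(1-y)-q(t+1)\frac{\sigma q}\lambda=0.$$

For $t>1$,

$$\eta(t)=\frac1\lambda\int_{t-1}^t\big(q(t)-q(s+1)\big)\sigma(s)q(s)\,ds.$$

Using (5) and $q'=-q^2b'$, we obtain $\eta'(t)=\sigma q'/q+\sigma qb'=0$ almost everywhere. The two expressions agree at $t=1$, because $G_1=\psi$ on $(0,1]$. So $\eta(t)$ is a constant $\eta$. Letting $t\to0$ gives $\eta=(1-q(1))\,\Omega(1)>0$.

*3) Inequality.* Raising allocations cannot lower $G$, so we may assume the response has mean one. Every such law is a mixture of mean-one laws on at most two points. It therefore suffices to treat a law on $\{z,z'\}$ with $z\le1\le z'$.

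Let $I=(u,v]$. Since $G=0$ beyond $z'$, we may assume $v\le z'$. If $v\le1$, the integral is at most $(1-q(1))\,\Omega(1)=\eta$. Otherwise $v=b(t)$ for some $t>0$. Lowering $z'$ to $v$ while keeping the mean equal to one can only increase $G$ on $I$, so assume $z'=v$.

*Case 1: $z\le u$.* Replacing $z$ by $0$ raises $G$ on $I$ to $1/v$. If $t>1$, then $1/v-\psi$ changes sign from negative to positive at $b(t-1)$, so the integral is at most $\eta(t)=\eta$. If $t\le1$, then $1/v\ge\psi$. We may then enlarge $I$ to $(0,v]$ and use the estimate of Case 2.

*Case 2: $z>u$.* Here $G=1>\psi$ on $(0,u]$, so we may enlarge $I$ to $(0,v]$. The integral becomes $\mathbb E[\Omega(x_B)]-\Phi(v)$.

If $t\le1$, step 1 bounds this by $\Lambda_t(1)-\Phi(v)=\eta$.

If $t>1$, the inequality $\Omega(z)\le\Lambda_1(z)=\sigma(1)z$ gives $\mathbb E[\Omega(x_B)]\le\max\{\sigma(1),\Omega(v)/v\}$. For the first term,

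$$\sigma(1)-\Phi(v)\le\sigma(1)-\Phi(b(1))=\eta.$$

For the second, $\Omega(v)/v-\Phi(v)\le\eta$ by Case 1 with $t>1$. $\blacksquare$

### C. Proof of Lemma 5

Given $(h,\lambda)$, multiply allocations by $\sqrt\lambda$ and divide winning probabilities by $\sqrt\lambda$. In these units, responses are nonincreasing functions with integral at most $1$, and securing $(h,\lambda)$ means

$$w(x)\ge\ell-x,\qquad \ell=h/\sqrt\lambda.$$

This inequality persists when $\ell$ is lowered. By Lemma 4, an upper bound $V(\theta)$ therefore follows once we rule out $\ell=2\cos\theta$.

For this $\ell$, parametrize allocations by an angle $\chi\in[\theta,\pi)$:

$$x(\chi)=\frac{\sin(\chi-\theta)}{\sin\chi}.$$

This function increases from $0$ to $\infty$, and $x(\pi-\theta)=\ell$. On $(0,\pi)$, define the decreasing function $p(\chi)=\sin(\chi+\theta)/\sin\chi$. Then

$$\ell-x(\chi)=p(\chi),\qquad\frac1{x(\chi)}=p(\chi-\theta),\qquad p(\chi)-p(\chi')=\frac{\sin\theta\,\sin(\chi'-\chi)}{\sin\chi\,\sin\chi'}.\tag{10}$$

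**Part (a).** The smallest nonincreasing function that dominates $\ell-x$ on a cell $(u,v]\subseteq(0,\ell]$ is $(\ell-\max\{x,u\})\mathbf 1\{x\le v\}$. Its integral is

$$c(u,v)=(\ell-u)v-d^2/2,\qquad d=v-u.$$

So a single threshold plan needs $c\le1$ on every cell. When $h=1$, this condition is also sufficient, since the function is at most $\ell=1/\sqrt\lambda$ and hence comes from a response.

Let $u=x(\chi)$ and $v=x(\chi+\delta)$. Then

$$c(u,v)-1=\frac{\sin\theta}{\sin\chi\,\sin(\chi+\delta)}\Big[\sin(\delta-\theta)-\frac d2\sin\delta\Big].\tag{11}$$

*Upper bound.* Take $\theta=\pi/(K+4)$, so that $\ell>3/2$. Since $c\ge\ell d-d^2/2$, a cell with $c\le1$ has $d\le1$. If $\delta>\theta$, then (11) and the concavity of the sine give $(\delta-\theta)/\delta\le d/2$. Hence every cell satisfies $\delta\le\theta+\theta d$. Summing over at most $K$ cells gives

$$\pi-2\theta\le K\theta+\ell\theta<(K+2)\theta,$$

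which is a contradiction.

*Lower bound.* Starting at $0$, lay down cells with $c=1$ until the remainder of $(0,\ell]$ has $c\le1$. By (11), each such cell has $\theta<\delta\le\pi-2\theta$, and so $\delta\ge\theta+\frac d2\sin\theta$.

The function $\chi-\frac12x(\chi)\sin\theta$ is increasing on $[\theta,\pi-\theta]$, and it gains at least $\theta$ on each of these cells. Its total gain is $\pi-2\theta-\frac12\sin2\theta$. So $K$ cells suffice whenever

$$K\theta>\pi-2\theta-\tfrac12\sin2\theta.$$

For $K\ge4$ and $\theta=\pi/(K+17/6)$, we have $\theta<1/2$, and thus $\frac12\sin2\theta>\frac56\theta$. The condition holds at this $\theta$ and at slightly smaller ones. Lemma 4 now gives the strict bound.

**Part (b).** Let $\theta=\pi/(2k+17/6)$, and suppose a random plan has $w(x)\ge\ell-x$. We test this inequality against an explicit weight.

*1) The weight.* Define $C>0$, $\gamma$ and $\varepsilon$ by

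$$Ce^{i\gamma}=\int_{-\theta}^{\theta}\sin(\theta+u)\,e^{iu}\,du,\qquad \varepsilon=\frac{\int_0^\theta\sin^2u\,du}{\int_0^\theta\cos^2u\,du}.$$

Then $C\cos\gamma=2\theta\sin\theta/(1+\varepsilon)$ and $\tan\gamma=\varepsilon\cot\theta$. The number $\varepsilon$ is an average of $\tan^2u$ with a decreasing weight, and $\tan u\le(u/\theta)\tan\theta$ on $[0,\theta]$. Hence $\varepsilon\le\frac13\tan^2\theta$, and $0<\gamma<\theta$. The definition of $C$ and $\gamma$ also gives, for every $\beta$,

$$\int_{\beta-2\theta}^{\beta}\sin(\chi+2\theta-\beta)\sin(\chi-\gamma)\,d\chi=C\sin(\beta-\theta).\tag{12}$$

On $\theta<\chi<\pi-\theta$, set

$$d\omega=\sin(\chi+\theta)\sin(\chi-\gamma)\,d\chi,\qquad\phi=\max\{p(\chi+\theta),0\}.$$

*2) One response.* Let $H_z(x)=z^{-1}\mathbf 1\{x\le z\}$. We claim that every $z=x(\beta)>0$ satisfies

$$\int(H_z-\phi)_+\,d\omega\le C\sin\theta.\tag{13}$$

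By (10), the left side is at most $\sin\theta/\sin(\beta-\theta)$ times the integral in (12), restricted to $(\theta,\pi-\theta)$. It suffices to check that the omitted parts of that integral are nonnegative.

Above $\pi-\theta$, the integrand is nonnegative. The part below $\theta$ occurs only if $\beta<3\theta$, and it equals

$$\int_{-\theta}^{\theta}\Big(\frac{\sin(\chi+2\theta-\beta)}{\sin(\chi+\theta)}\Big)_+\sin(\chi+\theta)\sin(\chi-\gamma)\,d\chi.$$

The first factor is nondecreasing in $\chi$. The rest of the integrand changes sign once, from negative to positive, and has integral zero by (12) with $\beta=\theta$. So this part is nonnegative too, which proves (13).

On $(0,\infty)$, a response $G$ is a mixture of the functions $H_z$ with weights $-z\,dG(z)$. The total weight is $\int G\le1$. Since $\phi\ge0$, convexity extends (13) to $G$.

*3) Summation.* We have $\ell-x-\phi\le w-\phi\le\mathbb E\sum_s(G_{B|s}-\phi)_+$, where $G_{B|s}$ are the responses of the random plan. Hence

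$$\int(\ell-x-\phi)\,d\omega\le kC\sin\theta.\tag{14}$$

By (10), the integrand on the left, taken with respect to $d\chi$, is

$$\sin^2\theta\,\cos\gamma\,(1-\tan\gamma\cot\chi)\qquad\text{for }\chi\le\pi-2\theta.$$

For larger $\chi$, the factor $\sin^2\theta$ is replaced by $\sin^2(\chi+\theta)$. The cotangent integrates to zero over $(\theta,\pi-\theta)$. So the left side of (14) equals $\sin^2\theta\cos\gamma\,(\pi-2\theta-D)$, where

$$D=\int_0^\theta\Big(1-\frac{\sin^2u}{\sin^2\theta}\Big)\big(1+\tan\gamma\cot(\theta+u)\big)du\le\theta\int_0^1(1-s^2)\Big(1+\frac1{3(1+s)}\Big)ds=\frac56\theta.$$

Here we used $\sin u/\sin\theta\ge u/\theta$, $\tan\gamma\cot\theta\le\frac13$, and the fact that $u\cot u$ is decreasing.

Since $\tan^2\gamma\le\varepsilon/3$, inequality (14) now yields

$$k\ge\frac{1+\varepsilon}{1+\tan^2\gamma}\cdot\frac{\pi-\frac{17}6\theta}{2\theta}>\frac{\pi-\frac{17}6\theta}{2\theta}=k,$$

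which is a contradiction.

**Part (c).** For $k=2,3$, single plans suffice. The threshold $\ell/2$ gives $c\le1$ on both cells when $\ell^2=8/3>2$. The thresholds $5\ell/12$ and $7\ell/12$ give $c\le1$ on all three cells when $\ell^2=288/95>3$.

Now let $k\ge4$, return to the original units, and take the profile with $\lambda=\lambda_k$. Put $\theta=\pi/(2k)<0.4$. By Lemmas 2 and 4, it suffices to show that $2\sqrt\lambda\cos\theta<1$.

We have $\lambda\ge1/4$, so (4) at $t=0$ gives $q(1)\le1-\lambda\le3/4$. Let

$$\rho(t)=\sin^2(2\theta t),\qquad\bar\rho(t)=\int_{t-1}^t\rho.$$

Multiply (4) by $\rho$, integrate over $[1,k]$, and exchange the order of integration:

$$\int_1^k\rho=\int_1^k\Big(\lambda b\rho+\frac{\bar\rho}b\Big)-\int_1^2q(s)\int_{s-1}^1\rho(t)\,dt\,ds.$$

By the inequality of arithmetic and geometric means,

$$2\sqrt\lambda\int_1^k\sqrt{\rho\bar\rho}\le\int_1^k\rho+\frac34\int_0^1t\rho(t)\,dt.\tag{15}$$

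Substitute $v=(2t-1)\theta\in[\theta,\pi-\theta]$. Then $\sqrt\rho=\sin(v+\theta)$ and $\bar\rho=R(v)^2$, where $R\ge0$ is given by

$$R(v)^2=\sin^2v+\kappa\cos2v,\qquad\kappa=\frac12\Big(1-\frac{\sin2\theta}{2\theta}\Big)\le\frac{\theta^2}3.$$

Put $N=\int\sin^2v\,dv$ and $E=\frac12\int(R-\sin v)^2dv$, both over $[\theta,\pi-\theta]$. Multiplying (15) by $2\theta$ and using symmetry about $\pi/2$ gives

$$2\sqrt\lambda\cos\theta\,\Big[N-\frac\kappa2\sin2\theta-E\Big]\le N-\sin^2\theta\sin2\theta+\frac32\theta\int_0^1t\rho.\tag{16}$$

The bracket equals $\int R\sin v\,dv>0$. It remains to show that it exceeds the right side.

Since $R^2\ge(1-\kappa)\sin^2v$, we have $(R+\sin v)^2\ge3\sin^2v$. Therefore $E\le\frac13\kappa^2\cot\theta\le\theta^3/27$. Taylor's inequalities give

$$\Big(\sin^2\theta-\frac\kappa2\Big)\sin2\theta\ge\frac53\theta^3-\frac{16}9\theta^5,\qquad\frac32\theta\int_0^1t\rho\le\frac32\theta^3-\frac43\theta^5+\frac8{15}\theta^7.$$

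So the bracket exceeds the right side of (16) by at least

$$\theta^3\Big(\frac7{54}-\frac49\theta^2-\frac8{15}\theta^4\Big),$$

which is positive for $\theta<0.4$. $\blacksquare$

### D. Proof of Theorem 4

Suppose that $\widehat S_k=S_k$.

*1) An optimal Attacker strategy.* We use Fan's minimax theorem [11]. Let $f$ be affine and lower semicontinuous on a compact convex Hausdorff set in its first variable, and affine on a convex set in its second. Then $\min\sup f=\sup\min f$.

Apply this to the weakly compact set $\mathbb F(X_A)$ and to finite mixtures of $k$-tuples of responses, with payoff $\int\max_s\mathbb P[x_{B|s}>x]\,dF(x)$. The integrand is lower semicontinuous, and a suitable partition attains the maximum over $s$. We obtain an $F\in\mathbb F(X_A)$ that holds this payoff to at most $S_k$.

Now add $\epsilon$ to each allocation and play it with probability $1/(1+\epsilon)$, playing $0$ otherwise. Letting $\epsilon\to0$ restores ties in the Breaker's favor. Hence

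$$\int\max_sG_{B|s}\,dF\le S_k\quad\text{for every $k$-tuple of responses}.\tag{17}$$

*2) The extreme offsets.* Take an optimal profile, and let $G_0=\mathbf 1_{[0,1]}$. For $\xi\in[0,1]$, put

$$J(\xi)=\int\max_{0\le s<k}G_{\xi+s}\,dF.$$

Then $J\le S_k$ by (17), and the average of $J$ is at least $S_k$ by Theorem 2. The integrand is upper semicontinuous in $\xi$, and by Fatou's lemma so is $J$. Thus $J=S_k$ on all of $[0,1]$.

Let $w^\circ=\max\{G_1,\dots,G_{k-1}\}$ and $g=S_k-\int w^\circ dF$. By (17), every response satisfies

$$\int(G-w^\circ)_+\,dF\le g.\tag{18}$$

Equality holds for $G_0$ and $G_k$, so

$$(1-q(1))\,F\big((0,1]\big)=g=\frac1LF\big((b(k-1),L]\big).$$

We claim that $g>0$. If $g=0$, apply (18) to the mean-one responses on $\{0,z\}$ for all rational $z\ge1$. This shows that $F$ is carried by $\{0,b(1),\dots,b(k-1)\}$. At each positive point of this set, the integrand of $J(1/2)$ is strictly below $w^\circ$. So $F$ is the atom at $0$ and $S_k=1$, contrary to (3).

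*3) A better response.* Fix $\xi\in(0,t_0)$ and let $z=y(\xi)\in(0,1)$. In $G_\xi$, replace the low allocation $z$ by the lottery on $\{0,1\}$ with mean $z$. This changes the response only on $(0,1]$, where $G_\xi$ attains the maximum in $J(\xi)$. By (17), the change is not profitable. Therefore

$$F\big((0,z]\big)\ge zF\big((0,1]\big).$$

Now let $G$ be the mean-one response on $\{z,L\}$. Then

$$\int(G-w^\circ)_+\,dF\ge(1-q(1))F\big((0,z]\big)+\frac{1-z}{L-z}F\big((b(k-1),L]\big)\ge g\Big(z+(1-z)\frac L{L-z}\Big)>g.$$

This contradicts (18), so $\widehat S_k>S_k$.

*4) The limit.* As $X_A\to\infty$, we have $X_A=M(\lambda)$ with $\lambda\to0$. Consider $\int(H_z-\psi)_+\,d\Omega$, with $H_z$ as in Appendix C.

For $z\ge1$, $H_z$ agrees with a response on $(0,\infty)$, and $\{H_z>\psi\}$ is an interval. So Lemma 3 bounds the integral by $\eta$. For $z<1$, the concavity of $\Omega$ bounds it by $\Omega(z)/z\le\sigma(t_0)$.

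By Appendix B and Lemma 1,

$$\sigma(t_0)\ge\eta=\sigma(t_0)-\Phi(b(t_0))\ge\sigma(t_0)\big(1-q(1)b(t_0)\big)\ge\sigma(t_0)\big(1-4\sqrt\lambda\big).$$

For $\lambda<1/16$, convexity then gives $\int(G-\psi)_+\,d\Omega\le\eta/(1-4\sqrt\lambda)$ for every response. Sum over the $k$ responses of an arbitrary plan and compare with the equality case of (6). This gives $\widehat S_k\le S_k/(1-4\sqrt\lambda)$. $\blacksquare$

### E. Proof of Proposition 1

Put $m=b(1)$ and $v=b(t+1)$ for $t\in[0,1]$. Since $k=2$, we have $\lambda v'=1/v$, and so $\lambda(L^2-m^2)=2$.

*1) The case $h=1$.* Here $\lambda=1/L$, $t_0=1$ and $m^2=L^2-2L$. Use $v$ as the independent variable in (8). Then $b-y=\frac12(v-m)(v+m-2)$, and $\zeta=1-y$ satisfies

$$\frac{d\zeta}{dv}=v-\frac{2v\,\zeta}{(v-m)(v+m-2)},\qquad\zeta(m)=0.$$

An integrating factor is $(v-m)^{m/(m-1)}(v+m-2)^{(m-2)/(m-1)}$. The condition $\zeta(L)=1$ then becomes the stated equation. Conversely, any root with $m>1$ satisfies (9) and gives a profile with $h=1$. The root is therefore unique by Theorem 2.

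*2) The limit $\lambda\to0$.* On $[t_0,1]$, put $u=b(t)$. Then $\lambda u'=1/u-1/v$ and $\lambda v'=1/v$. After a change of time, these equations become $\dot u=v-u$ and $\dot v=u$.

The quantities $v-\varphi u$ and $v+u/\varphi$ evolve exponentially, at rates $-\varphi$ and $1/\varphi$. So the first keeps its sign, and

$$|v-\varphi u|^{1/\varphi}\,(v+u/\varphi)^{\varphi}\quad\text{is constant.}$$

By Lemma 1, $m\ge1/(2\sqrt\lambda)\to\infty$ and $u(t_0)\le2$. Moreover,

$$t_0(1-1/m)\le\Delta(t_0)=\lambda b(t_0)\le2\lambda,$$

so $v(t_0)-m\le t_0/(\lambda m)\to0$. Thus $(u,v)/m$ starts at a point tending to $(0,1)$, and it ends at $(1,L/m)$. The conserved quantity gives $L/m\to r$, and hence

$$\frac{h(\lambda)^2}{2\lambda}=\frac{L^2}{L^2-m^2}\longrightarrow\mu:=\frac{r^2}{r^2-1}.$$

As $X_A\to\infty$, the equilibrium $\lambda$ tends to $0$. So

$$2X_AS_2=2X_A(h-\lambda X_A)\le\frac{h^2}{2\lambda}\longrightarrow\mu.$$

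Choosing $\lambda=\mu/(2X_A^2)$ in (3) gives the matching lower bound. By (1), the budget factor of $S_2$ tends to $\mu$. $\blacksquare$
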